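# Bregman Continuity along Rays: A Fast Mirror Method for Variational Inequalities with Nonsmooth Supermodular and Spectral Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror-prox solves monotone variational inequalities at rate $\mathcal O(1/T)$ when the operator is Lipschitz or Bregman continuous. For bounded discontinuous operators, black-box methods generally need order $\varepsilon^{-2}$ evaluations. We show that a large class of resource sharing problems escapes this barrier. Our regularity condition asks for Bregman continuity only after averaging along rays, so it permits jumps.

Suppose the operator is the sum of a bounded subgradient field with this property and a separately accessible, monotone, Bregman continuous operator. Then a deterministic mirror method has gap $\mathcal O(1/T)$ after $T$ rounds of $\mathcal O(\sqrt T)$ simultaneous evaluations. The condition holds for every Lipschitz, convex, supermodular potential on the unit cube. Such a potential can therefore be minimized over the simplex, as a black box, with $\mathcal O(\varepsilon^{-1}\log d)$ rounds and $\mathcal O(\varepsilon^{-3/2}\log d)$ subgradients. In high dimension, this number of rounds is optimal up to logarithms, even for randomized methods with polynomially many queries per round. The same upper bounds hold when a bounded nondecreasing cost acts on the eigenvalues of a linear load with values in any hyperbolicity cone.

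## 1 Introduction

The equilibria of road networks, server farms and other shared systems solve variational inequalities (VIs), whose operator lists the costs of the available options. If this operator is monotone and Lipschitz continuous, mirror-prox has gap $\mathcal O(1/T)$ after $T$ iterations [17]. If it is merely bounded, accuracy $\varepsilon$ takes order $\varepsilon^{-2}$ evaluations in high dimension, even for convex minimization over the simplex [18].

Congestion costs are often irregular. Queueing delays blow up near capacity, and overflow penalties jump at thresholds. Antonakopoulos, Belmega and Mertikopoulos [3] addressed the first difficulty through *Bregman continuity*. They measure the operator's variation with local norms and a Bregman function fitted to its singularities, and they recover the $\mathcal O(1/T)$ rate.

Two restrictions remain. The optimizer must know enough about the singularities to design the geometry, and the operator must still be continuous. For discontinuous operators, the sequel [4] obtains $\tilde{\mathcal O}(1/\sqrt T)$. This leaves open whether resource sharing problems need any continuity to be solved quickly.

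**Our contributions.** We show that they do not, provided the irregular costs are bounded and derive from a potential. The reason is that adding load never lowers a cost. Along a ray of increasing load, each cost therefore has bounded total variation. This one-dimensional fact bounds the entire Jacobian of the operator, once it is averaged along the ray.

1. We introduce *Bregman continuity along rays* for bounded subgradient fields. Under this condition, a mirror method with $m$ simultaneous evaluations per round has gap $\mathcal O(1/T+1/m^2)$. The operator may also contain a separately accessible monotone term that is singular in the sense of [3] (Theorem 1).
2. Every Lipschitz, convex, supermodular potential satisfies the condition relative to the entropy. On the simplex this gives $\mathcal O(\varepsilon^{-1}\log d)$ rounds and $\mathcal O(\varepsilon^{-3/2}\log d)$ evaluations (Theorem 2). The method needs a bound on the costs, but no description of the network or of the jumps.
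3. For this class, the number of rounds is optimal up to logarithms in high dimension (Theorem 3).
4. The condition also holds for bounded nondecreasing spectral costs on every hyperbolicity cone (Theorem 4). These operators need not preserve order, and the proof uses complex analysis instead.

**Related work.** Fast methods for nonsmooth problems usually require an explicit saddle-point representation [17, 19]. The closest to ours is Sherman's area convexity [24], developed further in [7, 14]. It minimizes $\|\Phi x-b\|_1$ over the simplex or spectraplex in $\tilde{\mathcal O}(1/\varepsilon)$ iterations, given access to $\Phi$, its absolute value and their adjoints. For a load $u>0$,

$$\int_0^1|g+su|\,ds=\max_{|v|\le1}\{v(g+u/2)+u(1-v^2)/4\}.$$

Averaging along a ray thus produces the load-weighted quadratic regularizer of these works. Our method can be read as a black-box form of area convexity that needs neither a matrix nor a separable cost. When both are available, the methods above use fewer operations per iteration and also allow signed matrices.

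Randomized smoothing [10] is a black-box technique, but its accelerated bounds depend polynomially on the dimension. Smoothness relative to the entropy [5] does not permit acceleration in general [1], so one cannot simply smooth once and then accelerate. We smooth in a direction that changes with the iterate, and we correct for this change. Bounding a nonnegative Hessian by its row sums is familiar from packing linear programs [2].

Our spectral identity extends Frenkel's integral formula for quantum relative entropy [11]. We also follow his argument for monotonicity under positive maps, a result first proved for matrices in [15]. A recent preprint [21] shows that some hyperbolicity cones have no semidefinite lift, so the general case cannot be obtained by lifting to matrices.

## 2 Preliminaries

Let $\mathcal X$ be a convex subset of a finite-dimensional real space $\mathcal V$. We seek $x^*\in\mathcal X$ such that

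$$\langle A(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal X,\qquad A=F+Q.\tag{VI}$$

Here $F(z)\in\partial f(z)$ for a convex potential $f:\mathcal V\to\mathbb R$, and $Q$ is monotone. At a kink of $f$, any subgradient is allowed in (VI). The two terms are evaluated separately. We query $F$ only in $\operatorname{conv}(\{0\}\cup\mathcal X)$, that is, at full or partial loads.

A function is *supermodular* if $f(x\vee y)+f(x\wedge y)\ge f(x)+f(y)$, with coordinatewise maximum and minimum. Integration along segments shows that this holds whenever $F$ is *isotone*, meaning that $x\le y$ implies $F(x)\le F(y)$.

**Example 2.1** (Networks). Let $\Phi\ge0$ map path flows to resource loads, and let each latency $\ell_r$ be nondecreasing. The path costs $F(x)=\Phi^\top(\ell_r((\Phi x)_r))_r$ are isotone and have a convex potential.

**Example 2.2** (Backlogs). A fluid queue with arrivals $x_j$ and capacities $c_j$ has final backlog $\max_{i\le d+1}\sum_{j\ge i}(x_j-c_j)$. This is a maximum of affine functions with totally ordered gradients, so it is convex and supermodular.

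**Example 2.3** (Matrix loads). Let $x$ be a density matrix and $\Phi$ a positive linear map. The overflow $\operatorname{Tr}(\Phi x-b)_+$ is convex, but its subgradient need not preserve the semidefinite order.

We measure the quality of $\hat x$ by

$$\operatorname{Err}(\hat x,p)=f(\hat x)-f(p)+\langle Q(p),\hat x-p\rangle\ \ge\ \langle A(p),\hat x-p\rangle .$$

Its supremum over a test set bounds the restricted gap function of [3]. For $Q=0$, its supremum over $\mathcal X$ is the optimality gap of $f$.

**Bregman functions.** Let $h$ be convex on $\mathcal X$, with a subgradient selection $\nabla h$ on a subset $\mathcal X^\circ$. Its divergence is $D(p,x)=h(p)-h(x)-\langle\nabla h(x),p-x\rangle$. We require every function $\Psi=ah+\text{affine}$, $a>0$, to have a minimizer $x^+\in\mathcal X^\circ$ satisfying

$$\Psi(p)\ge\Psi(x^+)+aD(p,x^+)\quad\text{for all }p\in\mathcal X.\tag{2.1}$$

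We normalize $\min h=0$.

The Bregman functions of [3] satisfy (2.1) by Lemma B.1 there. So does the Shannon or von Neumann entropy on a closed convex set of probability vectors or density matrices that contains a positive definite point. In the entropic case, $\mathcal X^\circ$ consists of the positive definite points, and $h\le\log d$.

**Assumption 1.** $|\langle v,x\rangle|\le M$ for all $z\in\mathcal V$, $v\in\partial f(z)$ and $x\in\mathcal X$.

**Assumption 2.** $Q$ is monotone on a domain between $\mathcal X^\circ$ and $\mathcal X$. For all $x,x'\in\mathcal X^\circ$ and $p\in\mathcal X$,

$$\langle Q(x')-Q(x),x'-p\rangle\le L\,[D(x',x)+D(p,x')].$$

Assumption 2 is relative Lipschitzness [7]. It holds with $L=\beta_Q/\sqrt K$ if $Q$ is $\beta_Q$-Bregman continuous and $h$ is $K$-strongly convex in the sense of [3]. In particular, $Q$ may be singular and need not have a potential.

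## 3 Bregman continuity along rays

For a Borel selection $G$ of $\partial f$, write $D_f(z',z)=f(z')-f(z)-\langle G(z),z'-z\rangle$.

**Definition 1.** We call $\partial f$ *$\beta$-Bregman continuous along rays* if, for some such selection,

$$\int_{\mathbb R}D_f(g+sx',\,g+sx)\,\frac{ds}{s^2}\le\beta D(x',x)\tag{RBC}$$

for all $g\in\mathcal V$, $x\in\mathcal X^\circ$ and $x'\in\mathcal X$.

For smooth functions, the infinitesimal form of (RBC) is

$$\int_{\mathbb R}\nabla F(g+sx)\,ds\preceq\beta\nabla^2h(x).$$

The Jacobian may concentrate anywhere, since only its integral is constrained. The local norm is attached to the *direction* $x$ of the ray and does not depend on its position $g$.

**Example 3.1** (A single jump). Take $f(z)=z_+$ on $\mathbb R$, with $g=-1$ and $x'>x>0$. The left side of (RBC) is

$$\int_{1/x'}^{1/x}(sx'-1)\frac{ds}{s^2}=x'\log(x'/x)-x'+x.$$

A unit jump therefore generates exactly the relative entropy.

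**Supermodular potentials.** The example extends to all dimensions without any separability.

**Proposition 1.** *Let $f$ be convex and supermodular on $[0,1]^d$, with a subgradient selection satisfying $\|F\|_\infty\le M$. Then $f$ has a convex extension to $\mathbb R^d$ of which each $F(z)$ remains a subgradient. On subsets of the simplex, this extension satisfies Assumption 1, and it satisfies (RBC) for the entropy with $\beta=2M$.*

The proof bounds the averaged Jacobian by $2M\sum_jz_j^2/x_j$. The sum is the squared Shahshahani norm of [3, Example 3.2], so this one local norm serves the whole class.

**Spectral potentials.** A real homogeneous polynomial $P$ on a space $\mathcal U$ is *hyperbolic* with respect to $e$ if $P(e)>0$ and $\lambda\mapsto P(\lambda e-y)$ has only real roots for every $y$. These roots are the eigenvalues $\lambda_j(y)$. Write

$$\mathcal K=\{y:\lambda_{\min}(y)>0\},\qquad \operatorname{tr}\varphi(y)=\sum_j\varphi(\lambda_j(y)).$$

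The product of coordinates gives the positive orthant, and the determinant gives the positive definite cone.

**Proposition 2.** *Let $\Phi$ be a linear map from Hermitian $d\times d$ matrices to $\mathcal U$. Suppose that $\Phi x\in\overline{\mathcal K}$ and $\operatorname{tr}\Phi x\le w\operatorname{Tr}x$ whenever $x\succeq0$. Let $\varphi$ be a primitive of a nondecreasing function $\ell:\mathbb R\to[-\Lambda,\Lambda]$, and put*

$$f(x)=\langle c,x\rangle+\operatorname{tr}\varphi(\Phi x-b).\tag{3.1}$$

*On sets of density matrices, Assumption 1 holds with $M=\|c\|_{\rm op}+w\Lambda$, and (RBC) holds for the von Neumann entropy with $\beta=2w\Lambda$.*

Both propositions are proved in Appendix A.

## 4 The ray-averaged mirror algorithm

The algorithm probes $F$ on a short segment near the running average, in the direction of the latest iterate. From the answers it forms a mean $V_t$ and a first moment $W_t$. The mean serves as the gradient, and the moment corrects for changes in the probing direction.

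---

**Algorithm 1: ray-averaged mirror method**

**Require:** $\beta,L\ge0$ with $\beta+L>0$, and nodes $s_i=(i-\frac12)/m$ for $i=1,\dots,m$.

Set $X_0=\arg\min h$, $S_0=0$ and $Y_0=0$. For $t=1,\dots,T$:

1. Query $F$ at the points $Z_{t,i}=\dfrac{S_{t-1}+(1+s_i)X_{t-1}}{t+1}$.
2. Set $V_t=\frac1m\sum_iF(Z_{t,i})$ and $W_t=\frac1m\sum_is_iF(Z_{t,i})$.
3. Let $X_t$ minimize over $\mathcal X$ the function
$$\big\langle Y_{t-1}+V_t-W_t+Q(X_{t-1})+5\beta\nabla h(X_{t-1}),\,x\big\rangle+(10\beta+2L)h(x).$$
4. Set $S_t=S_{t-1}+X_t$ and $Y_t=Y_{t-1}+V_t+Q(X_t)$.

**Return** $\bar X_T=S_T/T$.

---

A round consists of $m$ simultaneous evaluations of $F$, one new evaluation of $Q$, and one mirror step. On the simplex, the mirror step is a softmax. Querying near the running average follows [20], and using $Q(X_{t-1})$ as a prediction follows [22].

**Theorem 1.** *Under Assumptions 1 and 2 and (RBC), for every $p\in\operatorname{dom}Q$,*

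$$\operatorname{Err}(\bar X_T,p)\le\frac{(15\beta+2L)\,h(p)+3M}{T}+\frac{M}{2m^2}.$$

The proof, in Appendix B, tracks the averaged potential

$$\bar f_t(x)=(t+1)\int_0^1f\Big(\frac{S_t+sx}{t+1}\Big)\,ds .\tag{4.1}$$

The exponent in $1/m^2$ is what reduces the total number of evaluations. Quadrature of a discontinuous $F$ has error of order $1/m$, which would lead back to $\varepsilon^{-2}$. We instead treat the samples as an inexact lower model in the sense of [8]. Only the quadrature error of the convex potential then enters.

## 5 The complexity of resource sharing

Combining Theorem 1 with Proposition 1 and $h\le\log d$ gives our main application.

**Theorem 2.** *Let $f$ be convex and supermodular on $[0,1]^d$, with $\|F\|_\infty\le M$. Let $\mathcal X$ be a closed convex subset of the simplex containing a positive point, and let $Q$ satisfy Assumption 2 for the entropy. Algorithm 1 with $\beta=2M$ gives*

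$$\sup_p\operatorname{Err}(\bar X_T,p)\le\frac{(30M+2L)\log d+3M}{T}+\frac M{2m^2}.$$

*In particular, for $Q=0$, $d\ge2$ and $\varepsilon\le M$, it finds an $\varepsilon$-minimizer in $\mathcal O((M/\varepsilon)\log d)$ rounds, with $\mathcal O((M/\varepsilon)^{3/2}\log d)$ subgradient evaluations in total.*

Supermodularity thus makes nonsmooth black-box minimization polynomially easier than the general $\varepsilon^{-2}$ bound allows. The number of rounds cannot be substantially reduced.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all $T\ge2$ and $J\ge1$, there is $d=\mathcal O(T^3\log(TJ))$ such that every randomized method using $T$ rounds of $J$ queries to $(f,F)$ in $[0,1]^d$ has expected optimality gap on the simplex at least*

$$\frac{c_0}{T\log^2T}$$

*for some convex $f$ with an isotone subgradient selection satisfying $\|F\|_\infty\le1$.*

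The proof is in Appendix C. Next, Theorem 1 and Proposition 2 give the spectral counterpart of Theorem 2.

**Theorem 4.** *Let $f$, $M$ and $\beta$ be as in Proposition 2. Let $\mathcal X$ be a closed convex set of density matrices containing a positive definite one, and let $Q$ satisfy Assumption 2 for the von Neumann entropy. Algorithm 1 gives*

$$\sup_p\operatorname{Err}(\bar X_T,p)\le\frac{(30w\Lambda+2L)\log d+3M}{T}+\frac M{2m^2}.$$

The method uses neither $P$ nor $\Phi$ explicitly. Given $w$, the bound does not depend on the degree of $P$ or on $\dim\mathcal U$. Restricting to diagonal matrices covers the simplex.

**Costs with poles.** Unbounded costs can be handled if they can be capped. Let $\ell:(-\infty,0)\to[0,\infty)$ be continuous and nondecreasing, with $\ell(0^-)=\infty$. Define $f$ by (3.1) with $c=0$, wherever $b-\Phi x\in\mathcal K$. On the orthant, $\ell(\lambda)=-1/\lambda$ gives the queueing delays of [3].

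Let $\varphi_\Lambda$ agree with $\varphi$ until its slope reaches $\Lambda$, and continue linearly thereafter. Let $f_\Lambda$ be the corresponding potential.

**Corollary 1.** *In the setting of Theorem 4 with $Q=0$, let $x^*$ minimize this singular $f$ over $\mathcal X$. Choose $\tau<0$ with $\Lambda:=\ell(\tau)>2\ell(\lambda_{\max}(\Phi x^*-b))$. Run Algorithm 1 on $f_\Lambda$, and put $\delta=w[(30\log d+3)/T+1/(2m^2)]$. Then*

$$f_\Lambda(\bar X_T)-f(x^*)\le\Lambda\delta,\qquad \operatorname{tr}(\Phi\bar X_T-b-\tau e)_+\le2\delta .$$

*Proof.* Near $x^*$, both $f_\Lambda$ and $f_{\Lambda/2}$ agree with $f$. Hence $x^*$ minimizes both, and Theorem 4 gives the first bound. The second follows from $\varphi_\Lambda(\lambda)\ge\varphi_{\Lambda/2}(\lambda)+\frac\Lambda2(\lambda-\tau)_+$. ∎

The output may exceed capacity, but its total overload is at most $2\delta$, whatever the order of the pole.

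## 6 Concluding remarks

For bounded supermodular and spectral potentials, averaging along the current load supplies the regularity that a fast mirror method needs. The entropy works for all of them, wherever their jumps lie.

Three questions remain open. First, our results fix the number of rounds up to logarithms, but they only place the total number of evaluations between $\tilde\Omega(\varepsilon^{-1})$ and $\tilde{\mathcal O}(\varepsilon^{-3/2})$. Second, we do not treat discontinuous isotone operators without a potential. Third, poles must either belong to $Q$ or be capped, and we do not know how to handle them from uncapped black-box evaluations alone.

## A Properties of ray averages

### A.1 A convexity criterion

For $0<\rho<R$, write $I=\{s:\rho\le|s|\le R\}$.

**Lemma A.1.** *Let $h$ be the Shannon or von Neumann entropy, regarded as a function on the whole positive cone. Suppose that, for every $g$ and $I$, the function $\beta h-\mathcal J$ is convex on the open cone, where*

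$$\mathcal J(x)=\int_If(g+sx)\frac{ds}{s^2}.$$

*Then (RBC) holds.*

*Proof.* The convex functions $\mathcal J$ and $\beta h-\mathcal J$ have a differentiable sum, so both are differentiable on the open cone. For any Borel selection $G$, the vector $\int_IG(g+sx)\,ds/s$ is a subgradient of $\mathcal J$ at $x$, and is therefore its gradient. The integral in (RBC), restricted to $I$, thus equals $D_{\mathcal J}(x',x)\le\beta D(x',x)$. This extends to boundary points $x'$ by continuity. Let $I$ increase to $\mathbb R\setminus\{0\}$. ∎

### A.2 Proof of Proposition 1

Let $B=[0,1]^d$, and let $[x]$ be the coordinatewise projection onto $B$. Define

$$\tilde f(x)=\min_{u\in B}\{f(u)+M\|x-u\|_1\}=f([x])+M\|x-[x]\|_1.\tag{A.1}$$

The equality holds because $f$ is $M$-Lipschitz for $\|\cdot\|_1$ and $\|x-u\|_1=\|x-[x]\|_1+\|[x]-u\|_1$.

The first expression shows that $\tilde f$ is convex and $M$-Lipschitz, with $F(z)\in\partial\tilde f(z)$ for $z\in B$. This gives Assumption 1. The second shows that $\tilde f$ is supermodular, since projection commutes with $\vee$ and $\wedge$ and the last term is separable.

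Mollification preserves convexity, supermodularity and the Lipschitz bound. The hypothesis of Lemma A.1 passes to pointwise limits, so we may assume $\tilde f$ is smooth. Its Hessian then has nonnegative entries. For $x>0$, put

$$H=\nabla^2\mathcal J(x)=\int_I\nabla^2\tilde f(g+sx)\,ds .$$

Then

$$(Hx)_j=\int_I\frac d{ds}\partial_j\tilde f(g+sx)\,ds\le2M,$$

because the integrand is nonnegative on all of $\mathbb R$. Since $H$ is symmetric with nonnegative entries,

$$z^\top Hz\le\frac12\sum_{j,k}H_{jk}\Big(z_j^2\frac{x_k}{x_j}+z_k^2\frac{x_j}{x_k}\Big)=\sum_j(Hx)_j\frac{z_j^2}{x_j}\le2M\,z^\top\nabla^2h(x)z .$$

Lemma A.1 applies. ∎

### A.3 Proof of Proposition 2

We use the following standard facts.

- The set $\mathcal K$ is an open convex cone, and $P(x+iy)\ne0$ for $x\in\mathcal U$, $y\in\mathcal K$ [12].
- The trace $\operatorname{tr}$ is linear, and the sum of the $k$ largest eigenvalues is sublinear [6].

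Consequently $\operatorname{tr}(y)_+$ and $\psi(y):=\operatorname{tr}(y)_-$ are sublinear, where $\lambda_-=\max\{-\lambda,0\}$. Put

$$\eta(\lambda)=\lambda\log\lambda-\lambda,\qquad \mathcal H(y)=\operatorname{tr}\eta(y),\qquad \mathcal J_{g,I}(y)=\int_I\psi(g+sy)\frac{ds}{s^2}.$$

**Lemma A.2.** *For every $g$ and $I$, the function $\mathcal H-\mathcal J_{g,I}$ is convex on $\mathcal K$. Moreover, for $y,y'\in\mathcal K$,*

$$D_{\mathcal H}(y',y)=\int_0^1\operatorname{tr}(sy'-y)_+\frac{ds}{s^2}+\int_1^\infty\operatorname{tr}(sy'-y)_-\frac{ds}{s^2}.\tag{A.2}$$

*Proof.* Take the logarithm with argument in $(-\pi/2,3\pi/2)$. Extend $\mathcal H$ to complex vectors by summing $\eta$ over their complex eigenvalues. By the residue formula, $\mathcal H$ is holomorphic wherever no eigenvalue lies on the cut $-i[0,\infty)$. This includes a neighborhood of every real point at which $P\ne0$.

Fix $y\in\mathcal K$ and $g$ with $P(g)\ne0$. If $\operatorname{Im}z>0$, every eigenvalue $\lambda$ of $g+zy$ has $\operatorname{Im}\lambda>0$. Otherwise $g+zy-\lambda e$ would be a zero of $P$ with imaginary part in $\mathcal K$.

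Hence $\Theta(z)=\mathcal H(g+zy)$ is holomorphic in the upper half-plane. It is continuous up to the real axis, where

$$\operatorname{Im}\Theta(s)=-\pi\psi(g+sy).$$

Near zero, $\Theta(z)=\mathcal H(g)+z\,\mathcal H'(g)y+\mathcal O(|z|^2)$. For large $|z|$, the eigenvalues of $y+g/z$ have positive real part. Homogeneity then gives

$$\Theta(z)=(\operatorname{tr}g+z\operatorname{tr}y)\log z+z\mathcal H(y+g/z)=z\,[\operatorname{tr}y\,\log z+\mathcal H(y)]+\mathcal O(\log|z|).$$

Apply Cauchy's theorem to $\Theta(z)/z^2$ on the upper half of the annulus $\rho\le|z|\le R$. With both arcs oriented counterclockwise, the integral over $I$ equals the integral over the small arc minus that over the large arc. These two integrals have imaginary parts

$$\frac{2\operatorname{Im}\mathcal H(g)}\rho+\pi\operatorname{Re}\mathcal H'(g)y+o(1)\qquad\text{and}\qquad\pi[\mathcal H(y)+\operatorname{tr}y\,\log R]+o(1).$$

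Therefore, as $\rho\to0$ and $R\to\infty$,

$$\mathcal J_{g,I}(y)=\mathcal H(y)+\Big[\operatorname{tr}y\,\log R-\operatorname{Re}\mathcal H'(g)y-\frac{2\operatorname{Im}\mathcal H(g)}{\pi\rho}\Big]+o(1).\tag{A.3}$$

The bracket is affine in $y$.

For a fixed $I_0$, it follows that $\mathcal H-\mathcal J_{g,I_0}$ is a pointwise limit of the convex functions $\mathcal J_{g,I\setminus I_0}$, each shifted by an affine function. It is therefore convex. The case $P(g)=0$ follows by continuity in $g$.

When convex functions converge pointwise on an open set to a differentiable function, their subgradients converge to its gradient [23, Theorem 24.5]. So, for $P(g)\neq0$, (A.3) also yields the identity

$$\int_{\mathbb R}D_\psi(g+sy',g+sy)\frac{ds}{s^2}=D_{\mathcal H}(y',y).$$

Take $g=-y$. At $(s-1)y$, the gradient of $\psi$ is $-\operatorname{tr}$ for $s<1$ and $0$ for $s>1$. The remainder $D_\psi$ is accordingly $\operatorname{tr}(sy'-y)_+$ or $\operatorname{tr}(sy'-y)_-$. It vanishes for $s<0$, which gives (A.2). ∎

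We now prove the proposition. Decompose a Hermitian matrix as $x=x_+-x_-$. Sublinearity gives

$$\operatorname{tr}(\Phi x)_\pm\le\operatorname{tr}\Phi x_\pm\le w\operatorname{Tr}x_\pm .$$

Suppose first that $\Phi$ maps positive definite matrices into $\mathcal K$. Applying (A.2) to both $P$ and the determinant, we get

$$D_{\mathcal H}(\Phi x',\Phi x)\le wD(x',x)$$

for positive definite $x,x'$. Thus $wh-\mathcal H\circ\Phi$ is convex. By Lemma A.2, so is $wh-\mathcal J_{g,I}\circ\Phi$. For general $\Phi$, apply this to $\Phi+\epsilon\operatorname{Tr}(\cdot)e$, with $w+\epsilon\deg P$ in place of $w$, and let $\epsilon\to0$.

Let $\nu=d\ell$, a measure of mass at most $2\Lambda$. Then

$$\varphi(\lambda)=\varphi(0)+\ell(+\infty)\lambda+\int[(\lambda-\tau)_--\tau_+]\,d\nu(\tau).$$

Up to affine terms, $f$ is therefore a $\nu$-mixture of the functions $\psi(\Phi x-b-\tau e)$. Integrating the convexity statement above and applying Lemma A.1 gives (RBC) with $\beta=2w\Lambda$.

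Finally, for $u\in\overline{\mathcal K}$, sublinearity gives $0\le\psi(z)-\psi(z+u)\le\operatorname{tr}u$. The representation of $\varphi$ then implies $|\operatorname{tr}\varphi(z+u)-\operatorname{tr}\varphi(z)|\le\Lambda\operatorname{tr}u$. Hence $|f(z+x)-f(z)|\le M$ for all $z$ and all density matrices $x$, which gives Assumption 1. ∎

## B Convergence analysis

Put

$$\kappa=5\beta,\qquad \alpha=2\kappa+L,\qquad \gamma=3\kappa+2L,\qquad \epsilon_m=\frac M{2m^2},\qquad d_t=D(X_t,X_{t-1}).$$

For $u,x\in\mathcal V$, define

$$\begin{aligned}
a_t&=\frac1m\sum_i\big[f(Z_{t,i})-\langle F(Z_{t,i}),Z_{t,i}\rangle\big],\\
N_t(u,x)&=(t+1)\int_0^1f\Big(\frac{S_{t-1}+u+sx}{t+1}\Big)ds,\\
l_t(u,x)&=(t+1)a_t+\langle V_t,S_{t-1}+u\rangle+\langle W_t,x\rangle .
\end{aligned}$$

With this notation, (4.1) reads $\bar f_t(x)=N_t(X_t,x)$.

### B.1 Lower and upper models

For $\theta>0$ and $g,x\in\mathcal V$, apply Jensen's inequality on each quadrature cell, followed by the subgradient inequality at $Z_{t,i}$. This gives

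$$\theta\int_0^1f\Big(\frac{g+sx}\theta\Big)ds\ge\theta a_t+\langle V_t,g\rangle+\langle W_t,x\rangle .$$

Three special cases are

$$N_t\ge l_t,\qquad f(p)\ge a_t+\langle V_t,p\rangle,\qquad \bar f_{t-1}(x)\ge l_t(X_t,x)-a_t-\langle V_t,X_t\rangle.\tag{B.1}$$

**Lemma B.1.** *For all $u,x\in\mathcal X$,*

$$N_t(u,x)\le l_t(u,x)+\kappa\,[D(u,X_{t-1})+D(x,X_{t-1})]+\epsilon_m .$$

*Proof.* Write $y=X_{t-1}$, $r=1/(t+1)$ and $Z(s)=r(S_{t-1}+(1+s)y)$.

*Quadrature.* The function $s\mapsto f(Z(s))/r$ is convex, with slopes in $[-M,M]$. On a cell where its slope increases by $\Delta$, the midpoint rule has error at most $\int_0^{1/(2m)}v\Delta\,dv=\Delta/(8m^2)$. Summing over cells gives

$$N_t(y,y)-l_t(y,y)\le\epsilon_m/2 .$$

Since $l_t$ is affine and lies below $N_t$,

$$l_t(u,x)=2l_t(y,y)-l_t(2y-u,2y-x)\ge2N_t(y,y)-\epsilon_m-N_t(2y-u,2y-x).$$

Put $e_1=u-y$ and $e_2=x-y$. The linear terms cancel in a symmetric second difference, so

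$$N_t(u,x)-l_t(u,x)\le\epsilon_m+\sum_\pm\frac1r\int_0^1D_f\big(Z(s)\pm r(e_1+se_2),Z(s)\big)\,ds.\tag{B.2}$$

*Second difference.* The map $v\mapsto D_f(Z+v,Z)$ is convex, nonnegative and zero at $v=0$. Hence, for $\lambda\ge1+s$,

$$D_f(Z\pm r(e_1+se_2),Z)\le\frac1\lambda\sum_{k=1}^2D_f(Z\pm r\lambda e_k,Z).$$

We choose the parameters as follows.

- For the plus sign, take $\lambda=1+s$, $\sigma=r\lambda$ and $g=rS_{t-1}$.
- For the minus sign, take $\lambda=3-s$, $\sigma=-r\lambda$ and $g=rS_{t-1}+4ry$.

In both cases $g$ is independent of $s$, and

$$Z(s)=g+\sigma y,\qquad Z(s)\pm r\lambda e_k=g+\sigma(y+e_k),\qquad \frac{ds}{r\lambda}=\lambda\frac{|d\sigma|}{\sigma^2}.$$

We have $\lambda\le2$ in the first case and $\lambda\le3$ in the second. By (RBC), the sum in (B.2) is at most $5\beta[D(u,y)+D(x,y)]$. ∎

### B.2 The energy inequality

For $t\ge0$, define

$$E_t(x)=\sum_{k=1}^t\big[a_k+\langle V_k,x\rangle+\langle Q(X_k),x-X_k\rangle\big]+\gamma h(x)-\bar f_t(x).$$

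**Proposition B.1.** *For all $t\ge1$ and $x\in\mathcal X$,*

$$E_t(x)-\alpha D(x,X_t)\ge E_{t-1}(X_t)-\alpha D(X_t,X_{t-1})-\epsilon_m .$$

*Proof.* Consider

$$\begin{aligned}\Psi_t(x)={}&E_{t-1}(x)+\bar f_{t-1}(x)+a_t+\langle V_t,x\rangle+\langle Q(X_{t-1}),x-X_t\rangle\\&-l_t(X_t,x)-\kappa D(x,X_{t-1}).\end{aligned}$$

Up to an additive constant, this is the function minimized in step 3 of Algorithm 1. Its coefficient of $h$ is $\gamma-\kappa$. By (2.1) and the last inequality of (B.1),

$$\Psi_t(x)\ge\Psi_t(X_t)+(\gamma-\kappa)D(x,X_t)\ge E_{t-1}(X_t)-\kappa d_t+(\gamma-\kappa)D(x,X_t).$$

On the other hand, Assumption 2 and Lemma B.1 give

$$\begin{aligned}E_t(x)-\Psi_t(x)&=\langle Q(X_t)-Q(X_{t-1}),x-X_t\rangle+l_t(X_t,x)-\bar f_t(x)+\kappa D(x,X_{t-1})\\&\ge-L[d_t+D(x,X_t)]-\kappa d_t-\epsilon_m .\end{aligned}$$

Add the two estimates and use $\gamma-\kappa-L=2\kappa+L=\alpha$. ∎

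*Proof of Theorem 1.* By (2.1), $h(x)\ge D(x,X_0)$. By Assumption 1, $\bar f_0(x)\le f(0)+M/2$. Since $\gamma\ge\alpha$,

$$E_0(x)-\alpha D(x,X_0)\ge-f(0)-M/2 .$$

Iterating Proposition B.1 gives

$$E_T(p)\ge-f(0)-M/2-T\epsilon_m .$$

By (B.1) and the monotonicity of $Q$,

$$E_T(p)\le Tf(p)-T\langle Q(p),\bar X_T-p\rangle+\gamma h(p)-\bar f_T(p).$$

Finally, the subgradient inequality at $\bar X_T$ and Assumption 1 give

$$\bar f_T(p)\ge(T+1)f(\bar X_T)+\langle F(\bar X_T),p/2-\bar X_T\rangle\ge Tf(\bar X_T)+f(0)-5M/2 .$$

The last three displays yield $T\operatorname{Err}(\bar X_T,p)\le\gamma h(p)+3M+T\epsilon_m$. ∎

## C Proof of the lower bound

We use Nemirovski's chain of hidden random affine functions [16], with local smoothing as in [9, 13]. The additional requirement is isotonicity. To obtain it at logarithmic cost, we let the smoothing width grow with the distance from the simplex.

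**Construction.** Let $k\in\{T+1,T+2\}$ be odd, and let $d=2n$ and $B=[0,1/n]^d$. Draw independent uniform vectors $\xi_1,\dots,\xi_k\in\{\pm1\}^n$, and set $v_i=(\xi_i,-\xi_i)$. Put

$$a=k^{-1/2},\qquad \eta=\frac1{6k^2},\qquad q=3+\lceil\log k\rceil .$$

For $x\in B$, define

$$\mu=\sum_jx_j-1\in[-1,1],\qquad \rho=\sqrt{\mu^2+(k\eta/10)^2},\qquad \tau=\rho/k,$$

and

$$z_0=10\rho-4k\eta,\qquad z_i=a\langle v_i,x\rangle-i\eta\quad(1\le i\le k).$$

The smoothed maximum of these functions is

$$G(x)=\tau+\min_{\theta\in\mathbb R}\Big\{\theta+\frac\tau q\sum_{i=0}^ku_i^q\Big\},\qquad u_i=\frac{(z_i-\theta)_+}\tau .$$

The minimizing $\theta$ is the unique solution of $\sum_iu_i^{q-1}=1$. In particular $u_i\le1$, so

$$\theta\ge\max_iz_i-\tau,\qquad \max_iz_i\le G\le\max_iz_i+\tau.\tag{C.1}$$

**Convexity and isotonicity.** By the implicit function theorem, $G$ is $C^2$. Put

$$\zeta=1-(1-1/q)\sum_iu_i^q\in[0,1],\qquad \omega_i=(q-1)u_i^{q-2},\qquad \Omega=\sum_i\omega_i,$$

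and $b_i=\nabla z_i-u_i\nabla\tau$. Differentiating and eliminating $\theta$ gives

$$\nabla G=\sum_iu_i^{q-1}\nabla z_i+\zeta\nabla\tau,$$

$$\nabla^2G=\frac1{\tau\Omega}\sum_{i<j}\omega_i\omega_j(b_i-b_j)(b_i-b_j)^\top+\big(10u_0^{q-1}+\zeta/k\big)\nabla^2\rho .$$

Here $\nabla^2\rho$ is a nonnegative multiple of $\mathbf 1\mathbf 1^\top$. Thus $G$ is convex, and $\|\nabla G\|_\infty\le11$.

Hölder's inequality gives $\Omega\le(q-1)(k+1)^{1/(q-1)}\le3q$. Each $b_i-b_j$ is a multiple of $\mathbf1$ plus a vector in $[-2a,2a]^d$. The product of any two of its entries is therefore at least $-4a^2$. Hence every entry of $\nabla^2G$ is at least $-2a^2\Omega/\tau\ge-6q/\rho$.

Let $f=G+\Gamma(\mu)$, where $\Gamma(0)=0$ and $\Gamma'(\mu)=6q\operatorname{arsinh}(60k\mu)$. Then $\Gamma''=6q/\rho$. So $f$ is convex, $\nabla f$ is isotone, and

$$\|\nabla f\|_\infty\le M:=11+6q\operatorname{arsinh}(60k)=\mathcal O(\log^2k).$$

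Extend $f$ from $B$ to $[0,1]^d$ by formula (A.1), where $[x]$ now denotes projection onto this smaller box. Set $F_j(x)=\partial_jf([x])$ if $x_j\le1/n$, and $F_j(x)=M$ otherwise. This is an isotone subgradient selection bounded by $M$. A query at $x$ can be answered from the value and gradient at $[x]$.

**One vector is revealed per round.** Let $f^{(i)}$ be the same construction with only $z_0,\dots,z_i$. Suppose $x\in B$ satisfies

$$|a\langle v_j,x\rangle|\le\eta/4\quad\text{for all }j\ge i.\tag{C.2}$$

For $j>i$ there are two cases.

- If $\tau\le\eta/2$, then $z_j\le z_i-\tau$.
- If $\tau>\eta/2$, then $z_0-\tau\ge9\rho-4k\eta>0\ge z_j$.

By (C.1), $z_j$ is at most the threshold $\theta$ of $f^{(i)}$ in either case. So $f$ and $f^{(i)}$ have the same value and gradient at $x$.

Fix the method's random seed, and simulate it by answering round $i$ with $f^{(i)}$. The queries of round $i$ are then independent of $v_i,\dots,v_k$. For each projected query and each $j\ge i$, Hoeffding's inequality bounds the failure probability in (C.2) by $2\exp(-n/(1152k^3))$. If no failure occurs, the simulation coincides with the true run.

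**The final gap.** Let $\hat x$ be the simulated output. By a fixed rule, choose $\tilde x\ge[\hat x]$ in the intersection of $B$ with the simplex. Since $\|\tilde x-[\hat x]\|_1=\|\hat x-[\hat x]\|_1$, formula (A.1) gives $f(\hat x)\ge f(\tilde x)$. The point $\tilde x$ is independent of $v_k$. With the same failure probability as above,

$$f(\hat x)\ge z_k(\tilde x)\ge-k\eta-\eta/4 .$$

Now put $\sigma=\operatorname{sign}(\sum_i\xi_i)$ and $x^\star=(\mathbf1-\sigma,\mathbf1+\sigma)/(2n)$. This point lies in both $B$ and the simplex, and $\langle v_i,x^\star\rangle=-\langle\xi_i,\sigma\rangle/n$.

By symmetry and Khintchine's inequality, each term of $\langle\xi_i,\sigma\rangle$ has mean at least $1/\sqrt{2k}$. Hoeffding's inequality gives $\langle v_i,x^\star\rangle\le-1/(2\sqrt k)$, except with probability $\exp(-n/(50k))$. If this holds for all $i$, then $z_i(x^\star)\le-3k\eta$ for $0\le i\le k$. By (C.1),

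$$f(x^\star)\le-3k\eta+\eta/10 .$$

Take $n=\lceil Ck^3\log(kJ)\rceil$ with $C$ a large absolute constant. By a union bound, all these events hold with probability at least $1/2$. The gap is then at least $k\eta=1/(6k)$. Averaging over the seed and the $\xi_i$ shows that some instance has expected gap at least $1/(12k)$. Dividing $f$ by $M$ proves Theorem 3. ∎
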